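\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}

\title{The Sample Complexity of Certifying the Uncertainty of a Conformal Prediction Set Is the Brown--Erd\H{o}s--S\'os Function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Conformal prediction bounds the probability of missing the true label on average over the sets it produces. A user sees one set and needs a bound that stays valid given that set. We determine how much calibration data such a bound requires. Suppose that there are $K$ labels, that the conformal sets have at most $m$ labels and miscoverage at most $\delta\le1/2$, and that they may be enlarged to $M\ll K$ labels. We prove that the minimax error of the reported bound is a staircase in the sample size. It falls from $\delta(1-\delta)/(r-1)$ to $\delta(1-\delta)/r$ at a sample size of order $f_m(K,M,r)$, the largest number of $m$-sets of which no $r$ fit inside $M$ labels. This is the Brown--Erd\H{o}s--S\'os function, and the constants do not depend on $m$, $M$ or $K$. For example, when three-label sets may be doubled, an error slightly above $\delta(1-\delta)/3$ requires $K^{2-o(1)}$ examples, yet $o(K^2)$ suffice. For small $\delta$, the same thresholds govern guarantees that also condition on the calibration data.
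\end{abstract}

\section{Introduction}

A statement of uncertainty is useful when it is true of the prediction that it accompanies. This matters most when a classifier supports individual decisions, as it does in medicine.

Consider a system that chooses among thousands of diagnoses and shows a physician a short list. Conformal Prediction (CP) can ensure that $90\%$ of the lists contain the correct diagnosis. This guarantee holds if every list is right nine times in ten. It also holds if most lists are always right and the others are always wrong. The physician would like the list on the screen to come with a number that bounds the failure rate among patients who receive that same list and number.

\citet{karimi} raised the problem of turning a produced conformal set into an uncertainty value with certified boundaries. Their value combines the size of the set with the probability of missing the true label. Their boundaries are marginal, since this probability is averaged over all sets. To certify the produced set itself, one needs the probability of a miss given that set.

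The direct approach is to calibrate every possible set separately, which takes about $\binom Km$ examples for sets of $m$ labels out of $K$. There is, however, a second resource. The sets may be enlarged, so that several of them lead to the same report. The question is how much data each added label can save.

In this paper we answer this question with two contributions. (1) We determine the sample complexity up to constant factors for all set sizes and enlargements that are small relative to $K$, and for every target error outside a discrete sequence. It is the extremal function of \citet{bes}. We also find the exact limiting error between consecutive thresholds. (2) We show that the same function governs guarantees that condition on the calibration data, when fresh unlabeled inputs are available and $\delta$ is small. As a result, the $(6,3)$ theorem of \citet{rs} and the Brown--Erd\H{o}s--S\'os conjecture are equivalent to statements about the size of a calibration set.

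\section{Background on Conformal Prediction}

Let $(X,Y)$ be an input and its label in $[K]=\{1,\dots,K\}$. All data points are independent and identically distributed. Split conformal prediction has three steps:
\begin{enumerate}
\item Use a pretrained model to define a score $s(x,y)$, which is large when $y$ is implausible for $x$.
\item On $n_0$ held-out examples, let $\widehat q$ be the $\lceil(n_0+1)(1-\delta)\rceil$-th smallest score, or $+\infty$ if this rank exceeds $n_0$.
\item Return $S(x)=\{y:s(x,y)\le\widehat q\}$.
\end{enumerate}

\begin{theorem}[Marginal Coverage; \citealp{papa,vgs}]\label{thm:cp}
Averaged over the held-out examples and the test point, $\Pp(Y\notin S(X))\le\delta$.
\end{theorem}

For a set of size $m\ge1$, \citet{karimi} define the uncertainty as
\begin{equation}\label{eq:ks}
\widehat u+(1-\widehat u)\,p,\qquad \widehat u=\frac{m+\delta-1}{K},
\end{equation}
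where $p$ is the probability of a miss. The number $\widehat u$ is observed, so certifying \eqref{eq:ks} amounts to certifying $p$. We study $p$ conditional on everything that is reported.

Fix $0<\delta\le1/2$ and $1\le m\le M<K$. An \emph{instance} is a distribution of $(X,Y)$ on an arbitrary input space, together with a fixed, known set predictor $S$, such that
\begin{equation}\label{eq:inst}
|S(X)|\le m\qquad\text{and}\qquad \Pp(Y\notin S(X))\le\delta .
\end{equation}
A \emph{certifier} is a randomized procedure. It receives calibration data $D$, consisting of $n$ labeled examples, and a test input $X$. It reports a set $C$ and a number $U\in[0,1]$. We require
\begin{equation}\label{eq:cert}
S(X)\subseteq C,\qquad |C|\le M,\qquad\text{and}\qquad \E U\le\delta\ \text{ on every instance.}
\end{equation}
The number $U$ is the claimed upper boundary on the probability of a miss. The last condition says that the claims are on average as strong as Theorem~\ref{thm:cp}; in particular it excludes $U\equiv1$.

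The \emph{error} of a certifier is the mean amount by which the true probability exceeds the claim:
\begin{equation}\label{eq:V}
V=\E\big(\Pp(Y\notin C\mid C,U)-U\big)_+
 =\sup_{0\le g\le1}\E\big[(\one\{Y\notin C\}-U)\,g(C,U)\big].
\end{equation}
The second form shows that $V$ controls every event that can be recognized from the report, such as the set having a given size or containing a given label. As in Theorem~\ref{thm:cp}, probabilities include the randomness of the calibration data. We write $V_n^*$ for the infimum over certifiers of the supremum of $V$ over instances. The \emph{sample complexity} $n^*(\varepsilon)$ is the least $n\ge1$ with $V_n^*\le\varepsilon$.

\section{Related Work}

One line of work asks what conformal sets measure. \citet{correia} use set size to bound conditional entropy, \citet{zhang} relate reductions in size to mutual information, and \citet{chau} derive uncertainty measures from credal sets. These results do not bound the probability of a miss given the reported set.

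A second line strengthens the coverage guarantee. Coverage given the input is unattainable without assumptions, except by uninformative sets \citep{vovk12,lei,barber}. Coverage given the set size was proposed as a diagnostic by \citet{raps} and was obtained in an online setting by \citet{noarov}. \citet{laan} and \citet{yang} condition on a scalar prediction or on an interval containing it.

The closest earlier notion is the top-label calibration of \citet{gupta}, who argue that a confidence should be valid given both the reported label and the confidence itself. For $m=M=1$, our $V$ is a one-sided form of their calibration error. Their method calibrates each label separately, and its extension to sets is the direct approach described above. For full probability vectors, \citet{gopalan} study the exponential cost of canonical calibration and tractable relaxations of it, while \citet{peng} shows that randomly mixed forecasts can be calibrated online in polynomially many rounds at fixed accuracy. None of these works determines how the sample complexity depends on the number of added labels.

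The function in our answer comes from extremal combinatorics. For $r\ge2$, let $f_m(K,M,r)$ be the largest size of a family of $m$-subsets of $[K]$ in which no $r$ distinct members have a union of size at most $M$. For fixed $m<M<rm$, \citet{bes} proved
\begin{equation}\label{eq:bes}
f_m(K,M,r)=\Omega(K^{\theta})\quad\text{and}\quad f_m(K,M,r)=O(K^{\lceil\theta\rceil}),\qquad \theta=m-\frac{M-m}{r-1}.
\end{equation}
\citet{rs} proved that $K^{2-o(1)}\le f_3(K,6,3)=o(K^2)$. See \citet{shangguan} for further bounds and for applications to coding.

Our proofs adapt several known ideas. Hiding independent bits at unseen inputs is a standard device in distribution-free lower bounds. Our partition is built by an energy increment, as in weak regularity and multicalibration \citep{frieze,hkrr}, with random refinements in the manner of \citet{ishigami}. The last step is a hybrid argument \citep{gm}, related to uniform noise addition in differential privacy \citep{geng}.

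\section{Certified Uncertainty of the Reported Set}

The main result describes the error on both sides of each Brown--Erd\H{o}s--S\'os number.

\begin{theorem}[Sample Complexity of Certified Uncertainty]\label{thm:main}
Let $0<\delta\le1/2$, $1\le m\le M<K$, $r\ge2$ and $f=f_m(K,M,r)$.
\begin{itemize}
\item For every $n$,
\begin{equation}\label{eq:lower}
V_n^*\ \ge\ \frac{\delta(1-\delta)}{r-1}-\frac{2n}{f}-\frac{2}{f^{1/3}}-\frac MK .
\end{equation}
\item For every $0<\eta\le1/2$ there is an integer $A(r,\eta)$ such that, if $n\ge A(r,\eta)f$, then
\begin{equation}\label{eq:upper}
V_n^*\ \le\ \frac{\delta(1-\delta)}{r}+5\eta .
\end{equation}
\end{itemize}
Consequently, if $\delta(1-\delta)/r<\varepsilon<\delta(1-\delta)/(r-1)$, there are $a,A>0$ depending only on $\delta$ and $\varepsilon$ such that, whenever $M\le aK$,
\begin{equation}\label{eq:main}
a\,f_m(K,M,r)\ \le\ n^*(\varepsilon)\ \le\ A\,f_m(K,M,r).
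\end{equation}
\end{theorem}

The idea of the upper bound is as follows. Among many more than $f$ examples, almost all can be placed in groups of $r$ whose sets fit inside one report. Reporting the union of a group helps if its members miss independently. They need not do so, since overlapping sets may fail together. But any such dependence lets us predict a miss, and a predictor can be improved substantially only a bounded number of times. When no improvement remains, the misses in a group are nearly independent.

\begin{proof}[Proof of the lower bound \eqref{eq:lower}]
Put $c=r-1$, $h=f^{-1/3}$ and $\alpha=\delta-h$. We may assume $\alpha>0$, since otherwise the bound is negative.

\medskip\noindent\emph{Step 1: a random instance.}
Let $\cF$ be a family of $f$ sets attaining $f_m(K,M,r)$. Any set of at most $M$ labels contains at most $c$ members of $\cF$. Let $X$ be uniform on $\cF$, and let $S(X)=X$. Draw independent Bernoulli$(\alpha)$ bits $\xi=(\xi_x)_{x\in\cF}$. Given $X=x$, let $Y$ be uniform on $x$ if $\xi_x=0$, and uniform on $[K]\setminus x$ if $\xi_x=1$. Expectations below include the draw of $\xi$.

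Fix a certifier, and let $V_\xi$ be its error for a given $\xi$. By Chebyshev's inequality, \eqref{eq:inst} fails with probability at most $1/(4fh^2)=h/4$. Hence
\begin{equation}\label{eq:prior}
\E U\le\delta+h/4,\qquad \sup_{\text{instances}}V\ \ge\ \E V_\xi-h/4 .
\end{equation}
The set $C$ has at most $M-m$ labels outside $X$, and $(M-m)/(K-m)\le M/K$. Therefore
\begin{equation}\label{eq:miss}
\Pp(Y\notin C\mid \xi,D,X,C,U)\ \ge\ \xi_X-M/K .
\end{equation}

\noindent\emph{Step 2: an inequality.}
Let $(p_0,\dots,p_{c-1})$ be a probability vector, and put $p_{-1}=p_c=0$. We claim that for all $\beta,\gamma\ge0$,
\begin{equation}\label{eq:chain}
\sum_{k=1}^{c}(\beta p_{k-1}-\gamma p_k)_+\ \ge\ \frac{(c+1)\beta-(c-1)\gamma}{2c}.
\end{equation}
This is clear for $\beta=0$, so by scaling we take $\beta=1$. Let $d_k=(p_{k-1}-\gamma p_k)_+$ and $\sigma=1+\gamma+\dots+\gamma^{c-1}$. Iterating $p_j\le d_{j+1}+\gamma p_{j+1}$ gives $p_j\le\sum_{k>j}\gamma^{k-1-j}d_k$. Summing over $j$ gives $\sum_kd_k\ge1/\sigma$. Moreover, $\gamma^i+\gamma^{c-i}\le1+\gamma^c$ for $0<i<c$, so
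\[
\sigma\cdot\big((c+1)-(c-1)\gamma\big)=c+1+2\sum_{i=1}^{c-1}\gamma^i-(c-1)\gamma^c\ \le\ 2c .
\]
These two inequalities give \eqref{eq:chain}.

\medskip\noindent\emph{Step 3: a test function.}
Let $\cN$ be the event that $X$ does not occur among the calibration inputs, so that $\Pp(\cN^c)\le n/f$. Let $J\in\{0,\dots,c-1\}$ count the members $x\ne X$ of $\cF$ with $x\subseteq C$ and $\xi_x=1$. Given $\cN$, the bit $\xi_X$ is Bernoulli$(\alpha)$ and independent of $(J,U)$. Put $p_j(u)=\Pp(J=j\mid\cN,U=u)$.

The total $k=J+\xi_X$ counts all members inside $C$ whose bit is one, so it is a function of $(\xi,C)$. For each $\xi$ we may therefore use in \eqref{eq:V} the test function
\[
g=\one\{\alpha(1-U)\,p_{k-1}(U)>(1-\alpha)U\,p_k(U)\}.
\]
By independence and \eqref{eq:chain},
\begin{align*}
\E[(\xi_X-U)g\mid\cN,U=u]
&=\sum_{k=1}^{c}\big(\alpha(1-u)p_{k-1}(u)-(1-\alpha)u\,p_k(u)\big)_+\\
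&\ge\frac{\alpha(1-\alpha)}{c}+\lambda(\alpha-u),
\end{align*}
where $\lambda=(c-1+2\alpha)/(2c)\in[0,1/2]$. On $\cN^c$ we use $(\xi_X-U)g\ge-1$. Since $\alpha(1-\alpha)/c+\lambda\alpha\le1/2$, inequality \eqref{eq:miss} yields
\[
\E V_\xi\ \ge\ \frac{\alpha(1-\alpha)}{c}+\lambda(\alpha-\E U)-\frac{3n}{2f}-\frac MK .
\]
Finally, $\alpha(1-\alpha)\ge\delta(1-\delta)-h$, and \eqref{eq:prior} gives $\lambda(\alpha-\E U)\ge-5h/8$. The second part of \eqref{eq:prior} now proves \eqref{eq:lower}.
\end{proof}

\begin{proof}[Proof of the upper bound \eqref{eq:upper}]
Pad each $S(x)$ to exactly $m$ labels by a fixed rule. We reduce a labeled example to the pair $(S,Z)$, where $Z=\one\{Y\notin S\}$ is its \emph{mark}. Now let $\alpha=\E Z\le\delta$. Set
\[
t_0=\lceil r^2\eta^{-4r}\rceil,\qquad L=4^{rt_0},\qquad b=\lceil2rL\eta^{-2r}\rceil f,\qquad N=\lceil\eta^{-r}\rceil .
\]
The certifier uses at most $(2t_0+N+1)b$ calibration examples, which defines $A(r,\eta)$. An example is \emph{fresh} if it has not been used before.

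\medskip\noindent\emph{Step 1: groups and probes.}
Let $\cT$ be a partition of the $m$-subsets of $[K]$ into at most $L$ cells. Write $T$ for the cell containing $S$, and $\alpha_T=\E[Z\mid\cT,T]$. Given a list of $b$ sets, repeatedly remove $r$ entries that lie in one cell and have a union of size at most $M$. Choose these entries by a fixed rule that ignores marks, and call them a \emph{group}.

When this process stops, no set occurs $r$ times among the remaining entries. By the definition of $f$, each cell also has at most $f$ distinct remaining sets. Hence at most $(r-1)fL$ entries are ungrouped. This is the only use of $f$ in the upper bound.

A \emph{probe} $\omega$ consists of $b-1$ fresh examples, a uniform position in $\{1,\dots,b\}$, and a uniform ordering of $r-1$ objects. To run it on a set $F$, insert $F$ at that position and form the groups. If $F$ is grouped, its \emph{partners} are the other members of its group, in the given random order, and $W(F,\omega)\in\{0,1\}^{r-1}$ lists their marks. Otherwise $W(F,\omega)=\bot$.

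Run a probe on an independent example $(S_1,Z_1)$. Let $H$ be the event that it is grouped, and let $(S_i,Z_i)$, $2\le i\le r$, be its partners. The completed list is i.i.d.\ and independent of the insertion position. Given this list, every ordering of every group is selected with the same probability $1/(b\,(r-1)!)$. Thus, given $\cT$,
\begin{equation}\label{eq:exch}
\text{the law of }\big((S_i,Z_i)\big)_{i=1}^r\text{ on }H\text{ is exchangeable},\qquad \Pp(H^c)\le\frac{(r-1)fL}{b}\le\frac{\eta^{2r}}2 .
\end{equation}
For $w\in\{0,1\}^{r-1}$ with $|w|$ ones, define
\[
\rho_w(F)=\Pp_\omega\big(W(F,\omega)=w\big),\qquad \pi_w(T)=\alpha_T^{|w|}(1-\alpha_T)^{r-1-|w|}.
\]
Both depend on $\cT$.

\medskip\noindent\emph{Step 2: a partition that makes the marks nearly independent.}
We construct a random partition such that, for an independent example and every $w$,
\begin{equation}\label{eq:reg}
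\E\,|\rho_w(S)-\pi_w(T)|\ \le\ \eta^{r}.
\end{equation}
The expectation includes the partition.

Let $\cT_0$ have a single cell. Given $\cT_t$, draw two new probes $\omega,\omega'$, to be run with respect to $\cT_t$. For any $m$-set $F$, define
\[
\Phi(F)=\big(W(F,\omega),\,W(F',\omega')\big),
\]
where $F'$ is the first partner of $F$ under $\omega$. Put $\Phi(F)=\bot$ if $F$ has no partners. Let $\cT_{t+1}$ refine $\cT_t$ by the value of $\Phi$. There are at most $4^r$ values, so $\cT_0,\dots,\cT_{t_0}$ each have at most $L$ cells. We output $\cT=\cT_\tau$, where $\tau$ is independent and uniform on $\{0,\dots,t_0-1\}$.

Let $T_t$ be the cell of an independent example in $\cT_t$, and let $\Delta_t=\E(\alpha_{T_{t+1}}-\alpha_{T_t})^2$. Given all the probes, $(\alpha_{T_t})_t$ is a martingale with values in $[0,1]$. Hence $\sum_{t<t_0}\Delta_t\le1/4$.

Fix $t$, write $T=T_t$, and run its probe $\omega$ on $(S_1,Z_1)$. Below, $\phi$ is any function bounded by one in absolute value, and it may depend on $\cT_t$. A function of $(T,\Phi)$ is constant on the cells of $\cT_{t+1}$, so
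\[
\big|\E[(Z_1-\alpha_T)\,\phi(T,\Phi(S_1))]\big|
=\big|\E[(\alpha_{T_{t+1}}-\alpha_{T_t})\,\phi(T,\Phi(S_1))]\big|\le\sqrt{\Delta_t}.
\]
On $H$ we have $\Phi(S_1)=(Z_2,\dots,Z_r,W(S_2,\omega'))$, and off $H$ we have $\Phi(S_1)=\bot$. Put $W=W(S_1,\omega)$ and $W'=W(S_1,\omega')$. For $i\ge2$, apply \eqref{eq:exch} with a permutation that puts member $i$ first and member $1$ second. All members share the cell $T$, and $\omega'$ is independent of the group. We obtain
\begin{equation}\label{eq:swap}
\big|\E\big[\one_H\,(Z_i-\alpha_T)\,\phi\big(T,(Z_j)_{j\ne i},W'\big)\big]\big|\le\sqrt{\Delta_t},\qquad 2\le i\le r.
\end{equation}

Write $w=(w_2,\dots,w_r)$ and $\nu_j=\alpha_T^{w_j}(1-\alpha_T)^{1-w_j}$. On $H$,
\[
\one\{W=w\}-\pi_w(T)=\sum_{i=2}^r(2w_i-1)(Z_i-\alpha_T)\prod_{2\le j<i}\one\{Z_j=w_j\}\prod_{j>i}\nu_j .
\]
Multiply by $\one\{W'=w\}-\pi_w(T)$ and apply \eqref{eq:swap} to each term. Given $\cT_t$ and $S_1$, the variables $W$ and $W'$ are independent with the same law. Therefore
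\begin{align*}
\E\big(\rho_w(S_1)-\pi_w(T)\big)^2
&=\E\big[(\one\{W=w\}-\pi_w(T))(\one\{W'=w\}-\pi_w(T))\big]\\
&\le(r-1)\sqrt{\Delta_t}+\Pp(H^c).
\end{align*}
The average of the right side over $t$ is at most $(r-1)/(2\sqrt{t_0})+\eta^{2r}/2\le\eta^{2r}$. The Cauchy--Schwarz inequality gives \eqref{eq:reg}.

\medskip\noindent\emph{Step 3: the report.}
Let $(S,Z)$ be the test example, whose mark is unobserved, and let $T$ be its cell.

Take $b$ fresh examples. Let $U$ be the mean mark of those in $T$, or zero if there are none. Then $\E U\le\E\alpha_T=\alpha\le\delta$. If $\ell$ of the examples fall in $T$, the mean squared error of $U$ as an estimate of $\alpha_T$ is at most $1/(\ell+1)$. For a cell of probability $p$, we have $\E[1/(\ell+1)]\le1/(bp)$. Averaging over cells gives
\begin{equation}\label{eq:U}
\E|U-\alpha_T|\le\sqrt{L/b}\le\eta .
\end{equation}

For $1\le j\le r$, let $w^j$ consist of $j-1$ ones followed by $r-j$ zeros. Draw $J$ uniformly from $\{1,\dots,r\}$ and run $N$ new probes on $S$. Let $C$ be the union of $S$ and its partners in the first probe that returns $w^J$. If there is no such probe, let $C=S$. The conditions \eqref{eq:cert} hold.

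\medskip\noindent\emph{Step 4: the error.}
Since $\one\{Y\notin C\}\le Z$, equations \eqref{eq:V} and \eqref{eq:U} give
\[
V\le\eta+\sup_{0\le g\le1}\E[(Z-\alpha_T)g(C,U)].
\]
Given $(\cT,T)$, the number $U$ is independent of $(Z,C)$. It therefore suffices to fix $(\cT,T)$ and bound $Q=\E_T[(Z-\alpha_T)g(C)]$ uniformly over $0\le g\le1$. Here $\E_T$ denotes expectation given $(\cT,T)$.

If $\alpha_T\notin[\eta,1-\eta]$, then $Q\le\alpha_T(1-\alpha_T)\le\eta$. Otherwise $\pi_j:=\pi_{w^j}(T)\ge\eta^{r-1}$ for every $j$. Write $\rho_j=\rho_{w^j}(S)$ and $\epsilon_j=\E_T|1-\rho_j/\pi_j|$. Consider a single probe run on $(S_1,Z_1)=(S,Z)$, with output $W$, and let $\Gamma=S_1\cup\dots\cup S_r$ on $H$.

Condition on $(S,Z)$ and $J=j$. Except with probability $(1-\rho_j)^N$, the set $C$ is drawn from the law of $\Gamma$ given $S$ and $W=w^j$. Hence
\[
\Big|\E_T[g(C)\mid S,Z,J=j]-\frac{\E_T[g(\Gamma)\one\{W=w^j\}\mid S,Z]}{\pi_j}\Big|
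\le(1-\rho_j)^N+\Big|1-\frac{\rho_j}{\pi_j}\Big| .
\]
We have $(1-\rho_j)^N\le(1-\pi_j)^N+|1-\rho_j/\pi_j|$, by convexity when $\rho_j\le\pi_j$ and by monotonicity otherwise. Also $(1-\pi_j)^N\le1/(N\pi_j)\le\eta$. It follows that
\begin{equation}\label{eq:Q}
Q\le\frac1r\sum_{j=1}^r\frac{\E_T[(Z-\alpha_T)\,g(\Gamma)\one\{W=w^j\}]}{\pi_j}+\frac2r\sum_{j=1}^r\epsilon_j+\eta .
\end{equation}

For a vector $z\in\{0,1\}^r$ with $k$ ones, put
\[
G_k=\frac{\E_T[\one_H\,\one\{(Z_1,\dots,Z_r)=z\}\,g(\Gamma)]}{\alpha_T^{k}(1-\alpha_T)^{r-k}}\ \ge 0.
\]
The union $\Gamma$ is symmetric in the members, so by \eqref{eq:exch} this depends on $z$ only through $k$. Splitting according to $Z=1$ or $Z=0$, the $j$th term of the first sum in \eqref{eq:Q} equals
\[
\alpha_T(1-\alpha_T)(G_j-G_{j-1}).
\]
The sum telescopes and is at most $\alpha_T(1-\alpha_T)G_r$. Furthermore, $\alpha_TG_r=\E_T[Z\rho_r/\pi_r]\le\alpha_T+\epsilon_r$. Thus, for every value of $\alpha_T$,
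\[
Q\le\frac{\alpha_T(1-\alpha_T)}r+\eta+\frac{3}{r\,\eta^{r-1}}\sum_{j=1}^r\E_T\big|\rho_{w^j}(S)-\pi_{w^j}(T)\big| .
\]
Average over $(\cT,T)$ and use \eqref{eq:reg} and Jensen's inequality. This gives
\begin{equation}\label{eq:alpha}
V\le\frac{\alpha(1-\alpha)}r+5\eta,
\end{equation}
which proves \eqref{eq:upper} because $\alpha\le\delta\le1/2$.

It remains to deduce \eqref{eq:main}. Its upper bound follows by taking $\eta$ small. If $1\le n\le af$ and $M\le aK$, the three subtracted terms in \eqref{eq:lower} total at most $3a+2a^{1/3}$. Taking $a$ small gives its lower bound.
\end{proof}

This certifier selects partners by their labels, and its guarantee averages over the calibration data. In practice one calibration set is often fixed and used for many predictions. We therefore also consider the error
\[
\overline V=\E\big(\Pp(Y\notin C\mid C,U,D)-U\big)_+ .
\]
In this setting the certifier also receives $n$ fresh unlabeled inputs, for example the other cases in the same test batch. Let $\overline V_n^*$ be the minimax value of $\overline V$. Define $\psi_r(p)=\E(B/r-p)_+$ for $B\sim\mathrm{Bin}(r,p)$.

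\begin{theorem}[Certification Given the Calibration Data]\label{thm:fixed}
With the notation of Theorem~\ref{thm:main}:
\begin{itemize}
\item for every $n$, even with unlimited unlabeled inputs,
\[
\overline V_n^*\ge\psi_{r-1}(\delta)-\frac nf-\frac2{f^{1/3}}-\frac MK ;
\]
\item if $n\ge A(r,\eta)f$, then $\overline V_n^*\le\frac12\sqrt{\delta(1-\delta)/r}+3\eta$. If also $\delta\le1/(4r)$, then
\[
\overline V_n^*\le\delta(1-\delta)^r+3\eta .
\]
\end{itemize}
Consequently, if $\delta\le1/(4r)$ and $\delta(1-\delta)^r<\varepsilon<\delta(1-\delta)^{r-1}$, then \eqref{eq:main} holds for the sample complexity of $\overline V$, again for $M\le aK$ and with constants depending only on $\delta$ and $\varepsilon$.
\end{theorem}

\begin{proof}
Since $B/r-p$ has mean zero, $\psi_r(p)=\E(p-B/r)_+=\frac12\E|B/r-p|$. Hence
\begin{equation}\label{eq:psi}
\psi_r(p)\le\tfrac12\sqrt{p(1-p)/r}\quad\text{for all }p,\qquad \psi_r(p)=p(1-p)^r\quad\text{for }p\le1/r .
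\end{equation}

For the lower bound, use the random instance above, with $c=r-1$, $h=f^{-1/3}$ and $\alpha=\delta-h>0$. The weights $v_x=\Pp(X=x\mid C,U,D)$ do not depend on $\xi$, because the input distribution does not. At most $c$ of them are nonzero. By \eqref{eq:miss}, the average error is at least $\E(\sum_xv_x\xi_x-U)_+-M/K$.

Given $(C,U,D)$, the bits of inputs absent from $D$ are independent Bernoulli$(\alpha)$ variables. Replace the other bits by new independent ones. This changes the expectation by at most $\Pp(\cN^c)\le n/f$. Pad the nonzero weights with zeros to length $c$, and average over their permutations. By convexity, the resulting expectation is at least
\[
\E(B'/c-U)_+\ \ge\ \E(B'/c-\E U)_+\ \ge\ \psi_c(\delta)-5h/4,
\]
where $B'\sim\mathrm{Bin}(c,\alpha)$ is independent of $U$. The last step uses \eqref{eq:prior} and the monotone coupling of $\mathrm{Bin}(c,\alpha)$ with $\mathrm{Bin}(c,\delta)$. Discarding the bit vectors that violate \eqref{eq:inst} costs a further $h/4$.

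For the upper bound, construct $\cT$ and $U$ from $D$ as before. Run one probe made of unlabeled inputs; this is possible because grouping ignores marks. Report $C=\Gamma$ on $H$, and $C=S$ otherwise.

Condition on $D$ and $\cT$. Then $U$ is a function of $T$, so any test function $g(C,U,D)$ is symmetric in the members of the group on $H$. By \eqref{eq:exch}, we may replace the test mark on $H$ by the mean $\overline Z$ of the $r$ unobserved marks. Together with \eqref{eq:U}, this gives
\[
\overline V\le\eta+\Pp(H^c)+\E[\one_H(\overline Z-\alpha_T)_+].
\]
By \eqref{eq:reg},
\[
\E[\one_H(\overline Z-\alpha_T)_+]=\sum_w\E\Big[\rho_w(S)\Big(\frac{Z+|w|}{r}-\alpha_T\Big)_+\Big]\le\E\psi_r(\alpha_T)+2^{r-1}\eta^r .
\]
Thus $\overline V\le\E\psi_r(\alpha_T)+3\eta$. The first upper bound follows from \eqref{eq:psi} and Jensen's inequality.

Now let $\delta\le1/(4r)$, and let $\Lambda$ be the tangent line to $p(1-p)^r$ at $\delta$. This function is concave on $[0,1/r]$, so $\psi_r\le\Lambda$ there and $\Lambda(0)\ge0$. The slope of $\Lambda$ is
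\[
(1-\delta)^{r-1}(1-(r+1)\delta)\ge1-2r\delta\ge1/2 .
\]
For $p\ge1/r$, equation \eqref{eq:psi} therefore gives $\psi_r(p)\le p/2\le\Lambda(p)$. Hence $\E\psi_r(\alpha_T)\le\Lambda(\delta)=\delta(1-\delta)^r$. Since $\psi_{r-1}(\delta)=\delta(1-\delta)^{r-1}$, the last claim follows as in Theorem~\ref{thm:main}.
\end{proof}

\subsection{Interpretation of the Sample Complexity}

Suppose first that the conformal set is reported unchanged. For $M=m$ and $r=2$ we have $f=\binom Km$. The constant claim $U=\delta$ has error at most $\delta(1-\delta)$ and uses no data. By \eqref{eq:lower}, when $m\ll K$, no certifier does appreciably better in the worst case until $n$ is of order $\binom Km$. This covers every rule for computing $U$, whether from set size, softmax entropy or an ensemble. For $K=1000$, $m=5$ and $\delta=0.1$, a billion calibration examples leave a worst-case error above $0.084$, compared with $0.09$ without data.

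Added labels reduce this cost. By \eqref{eq:bes} and \eqref{eq:main}, for an error slightly above $\delta(1-\delta)/r$, adding $j(r-1)$ labels makes the sample complexity $\Theta(K^{m-j})$ for fixed $m$ and $0\le j\le m$. Every $r-1$ added labels thus save a factor of $K$. Between these values the answer need not be a power of $K$, as Table~\ref{tab} shows.

\begin{table}[ht]
\centering
\begin{tabular}{lccccc}
\toprule
$\varepsilon/(\delta(1-\delta))$ & $M=3$ & $M=4$ & $M=5$ & $M=6$ & $M=7$\\
\midrule
between $1/2$ and $1$ & $K^3$ & $K^2$ & $K$ & $1$ & $1$\\
between $1/3$ and $1/2$ & $K^3$ & $K^3$ & $K^2$ & $K^{2-o(1)}$ and $o(K^2)$ & $K$\\
\bottomrule
\end{tabular}
\caption{The order of $n^*(\varepsilon)$ for three-label conformal sets as $K\to\infty$. In the second row, the entry for $M=4$ comes from the complete tripartite triple system, and the entry for $M=6$ is the Ruzsa--Szemer\'edi theorem.}
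\label{tab}
\end{table}

Between thresholds, additional data do not change the limiting error. For fixed $m$, $M$ and $r$, Theorem~\ref{thm:main} gives, as $K\to\infty$,
\[
f_m(K,M,r)\ll n\ll f_m(K,M,r+1)\quad\Longrightarrow\quad V_n^*\to\frac{\delta(1-\delta)}r .
\]
For $m=3$, $M=6$ and $r=3$, the upper end of this window is $\Theta(K^2)$. The $(6,3)$ theorem is exactly the statement that the window is nonempty. The Brown--Erd\H{o}s--S\'os conjecture for $r\ge3$ triples asserts that $f_3(K,r+3,r)=o(K^2)$. It holds if and only if $o(K^2)$ examples suffice for three-label sets with $r$ added labels, at a fixed error strictly between $\delta(1-\delta)/r$ and $\delta(1-\delta)/(r-1)$.

Two of our modeling conventions can be relaxed. First, we treated $S$ as fixed, whereas a conformal threshold is random and its realized miscoverage may exceed $\delta$. Our certifier does not use $\delta$. It satisfies $\E U\le\alpha$ and \eqref{eq:alpha} for every realized $\alpha$. Theorem~\ref{thm:cp} gives $\E\alpha\le\delta$, so by Jensen's inequality the guarantee \eqref{eq:upper} also holds on average over the threshold, provided the sets have at most $m$ labels.

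Second, the condition $S(X)\subseteq C$ can be weakened to $\Pp(Y\notin C)\le\delta$ on every instance. On the random instance of the lower bound, any such procedure satisfies
\[
\delta+\frac h4\ \ge\ \Pp(Y\notin C)\ \ge\ \alpha-\frac{M}{K-m}+\frac{1-\alpha}{m}\,\Pp(\cN,\,X\not\subseteq C).
\]
For fixed $m$ and $M$, with $K\to\infty$ and $1\le n=o(f)$, this forces $\Pp(X\not\subseteq C)\to0$. Replacing $C$ by $X$ on that event changes the average error by $o(1)$. Thus the limiting lower bound is unchanged.

\section{Conclusion}

We have determined the amount of calibration data needed to attach a valid upper boundary to the uncertainty of a reported conformal set. It is the Brown--Erd\H{o}s--S\'os function, up to constants that depend only on the coverage level and the target error. Between consecutive thresholds, the minimax error tends to $\delta(1-\delta)/r$.

These are worst-case limits, and the construction is not yet a practical method. The constant $A(r,\eta)$ is very large. The added labels serve to pool cases and need not be plausible for the test input, and the guarantee conditions on the report rather than on that input. We leave open the optimal dependence on $\eta$, the sample complexity at the exact values $\varepsilon=\delta(1-\delta)/r$, and two-sided boundaries. It would also be useful to know how far the families of sets produced by trained classifiers are from the extremal ones.

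\end{document}
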